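\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\aF}{\alpha^{\rm F}}
\newcommand{\aH}{\alpha^{\rm H}}

\title{Absent Players, Unattainable Shares:\\The Shapley Value under Limited Liability and Voluntary Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lim2026} shows that the Shapley allocation can be paid along a random entry order so that no player wishes to defer. His result allows negative payments and assumes that everyone eventually enters. In monotone games, either assumption can be removed on its own. We determine how much survives when both are removed. The designer knows the game, but not which players, at most $d$ of them, will stay away. Payments must be nonnegative, balanced at every entry, and voluntary for every possible set of attendants. As $d\to\infty$, the largest fraction of each attendant's Shapley value that a payment flow can guarantee in all monotone games is $(1+o(1))\ln\ln d/d$. If payments may also depend on the order of past entries, the fraction is $(1+o(1))\ln d/d$. Glove markets are asymptotically worst in both cases. When any subset of $n$ players may attend, both fractions are of order $\ln n/n$.
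\end{abstract}

\section{Introduction}

A designer who pays players as they join a coalition may want each of them to earn her Shapley value on average \citep{Shapley1953}, and none of them to gain by waiting. \citet{Lim2026} shows that paying marginal contributions fails the second requirement in every nonadditive convex game. He also shows that the failure can be repaired: any efficient allocation is delivered by some budget-balanced flow under which immediate entry is optimal.

That result rests on two assumptions. Payments may be negative, and every player is committed to joining eventually. Lim lists nonnegative implementation and permanent withdrawal among the questions left open. We ask how far his result extends in these directions when the target is the Shapley value.

We model withdrawal as absence. Up to $d$ players never appear. The designer cannot tell an absent player from a late one, so a single payment rule must serve every possible set of attendants. In a monotone game, neither absence nor limited liability causes a loss on its own. Together they do. Surplus must be handed out as it is created, before anyone's importance is known, and it cannot be taken back.

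Our main result measures this loss. The best fraction of the Shapley value that a nonnegative voluntary flow can guarantee in all monotone games is asymptotic to $\ln\ln d/d$. The obstruction is a glove market with many kinds of gloves and $d+1$ owners of each kind. A player whose $d$ rivals are absent has Shapley value close to one, but the designer cannot recognize her in time. A matching guarantee holds in every monotone game, whatever the number of players.

A flow conditions payments on the current coalition and the entrant. It does not record the order in which the coalition formed. This restriction matters. When payments can use the order, the best fraction rises to $(1+o(1))\ln d/d$.

Finally, we let any subset of $n$ players attend. Dividing each increment equally among those present guarantees $1/n$ of the Shapley value. In the worst case this can be improved by a factor of order $\ln n$ and no more, with or without memory.

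\subsection{Related literature}

Payment flows, the deferral protocol, and its linear and superharmonic characterizations are due to \citet{Lim2026}. So is the account construction used in our signed benchmark. In monotone convex games those accounts can be made nondecreasing, by the population monotonicity theorem of \citet{Sprumont1990}.

The closest impossibility result is that of \citet{GeEtAl2024}. They study online value sharing with irrevocable payments, exact Shapley fairness, and an incentive to arrive early against every order of the others. They characterize the monotone zero-one games in which these requirements are compatible. Later work refines fairness within that class \citep{GeZhangZhao2025}, replaces Shapley fairness by participation axioms \citep{AzizGuoSun2025}, or obtains exact fairness for costs \citep{ZhangEtAl2024}. We know of no earlier tight bound on the fraction of the Shapley value that can be retained when exact fairness fails. Our impossibility results apply to every mechanism in their model that is irrevocable and rewards early arrival on a game and its subgames. They need only Lim's weaker incentive condition, which holds in expectation. Our positive results let the designer know the whole game, whereas their mechanisms see only the subgame of those who have arrived.

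We borrow several devices. The reduction to zero-one games and the symmetry among critical players appear in \citet{GeEtAl2024}. Paying a late pivot according to the earliest coalition she could have completed is the minimal critical prefix idea of \citet{GeZhangZhao2025}. Testing expected allocations against linear weights is familiar from reduced-form auctions \citep{Border1991}. Averaging over symmetric random instances to limit a sharing scheme follows \citet{ImmorlicaEtAl2008}.

\subsection{Organization}

Section~\ref{sec:model} adds uncertain attendance to the entry model. Section~\ref{sec:flows} gives the sharp bound for flows. Section~\ref{sec:memory} treats order-dependent payments and arbitrary attendance. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Payment flows with uncertain attendance}
\label{sec:model}

Let $N$ be a set of $n$ players and let $v:2^N\to\mathbb R$ satisfy $v(\varnothing)=0$. All games are \emph{monotone}: $v(S)\le v(T)$ for $S\subseteq T$. We write $S+i$ and $S-i$ for adding and removing a player. The Shapley value of $i$ in the subgame on $W$ is $\phi_i(W)$.

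A \emph{history} $h$ is a list of distinct players. A \emph{schedule} specifies the payment $f_i(h,j)$ to player $i$ when $j$ enters after $h$. Let $S$ be the set of players in $h$. The schedule is \emph{local} if it pays only members of $S+j$, and \emph{budget-balanced} if
\[
\sum_i f_i(h,j)=v(S+j)-v(S).
\]
It is a \emph{flow} if it depends on $h$ only through $S$.

The possible attendance sets are
\[
\cW_d:=\{W\subseteq N:|N\setminus W|\le d\}.
\]
The schedule may depend on $v$ and $d$, but not on $W$. The attendants know $W$ and enter in uniformly random order. Let $U_i^W(h)$ be the expected sum of $i$'s payments after history $h$. The schedule is \emph{voluntary in $W$} if
\begin{equation}
f_i(h,i)+U_i^W(hi)\ge U_i^W(h)
\label{eq:consent}
\end{equation}
for every history $h$ in $W$ and every $i\in W\setminus S$.

In Lim's protocol, a selected player may defer and let a random other outsider go first. For flows, \eqref{eq:consent} is equivalent to the optimality of never deferring \citep[Proposition~1]{Lim2026}, and the same backward induction applies to histories. For a local schedule, $U_i^W(h)$ is a weighted average of the left side of \eqref{eq:consent} and the values $U_i^W(hj)$, $j\ne i$. Hence, when another outsider remains, \eqref{eq:consent} is equivalent to
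\begin{equation}
U_i^W(h)\ge\frac1{|W\setminus S|-1}\sum_{j\in W\setminus(S+i)}U_i^W(hj).
\label{eq:super}
\end{equation}

A local schedule is \emph{pathwise voluntary} if, for every $W\subseteq N$ and every order of $W-i$, player $i$'s total payment is nonincreasing in her position. This is the early-arrival condition of \citet{GeEtAl2024}, and it implies \eqref{eq:consent}.

\begin{definition*}[Shapley guarantee]
A schedule is \emph{$d$-admissible} if it is local, nonnegative, budget-balanced, and voluntary in every $W\in\cW_d$. It \emph{guarantees} $\alpha\in[0,1]$ if
\[
U_i^W(\varnothing)\ge\alpha\,\phi_i(W)\qquad(i\in W\in\cW_d).
\]
Let $\aF(v,d)$ and $\aH(v,d)$ be the best guarantees of $d$-admissible flows and schedules, respectively. Let $\aF_d$ and $\aH_d$ be their infima over all monotone games on all finite player sets.
\end{definition*}

Without the entry constraints, marginal-contribution payments deliver $\phi(W)$ in every $W$. The next proposition collects the other cases in which nothing is lost. It is a benchmark that follows from standard arguments.

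\begin{proposition}[When nothing is lost]
\label{prop:bench}
Let $v$ be monotone.
\begin{enumerate}
\item If negative payments are allowed, one local budget-balanced flow is voluntary and delivers $\phi(W)$ in every $W\subseteq N$.
\item If $v$ is convex or submodular, then $\aF(v,d)=1$ for every $d$.
\item If attendance is certain, then $\aF(v,0)=1$.
\end{enumerate}
\end{proposition}

\paragraph{One absence in the glove game.}
Let player 1 own a left glove and players 2 and 3 own right gloves. A pair is worth one, and $d=1$. By averaging, we may take the flow symmetric in 2 and 3. Let $x_k$ be player 1's total payment when she enters in position $k$ and a pair is formed. Consent in $\{1,2\}$ gives $x_1\ge x_2$, and consent in $N$ gives $x_2\ge x_3$. Her guarantee in $N$ and player 2's guarantee in $\{1,2\}$ then require
\[
\frac{2\alpha}3\le\frac{x_1+x_2+x_3}3\le\frac{x_1+x_2}2\le1-\frac\alpha2 .
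\]
Thus $\alpha\le6/7$. The bound is attained by paying $4/7$ to player 1 when the pair forms and dividing the rest equally among the right-glove owners present.

\section{How much of the Shapley value a flow can deliver}
\label{sec:flows}

Let $G_0,\ldots,G_M$ be disjoint groups of $d+1$ players each. The members of a group own gloves of the same kind, and a complete set is worth one. The \emph{glove market} is the game
\begin{equation}
v(S)=\min_{0\le g\le M}|S\cap G_g|.
\label{eq:glove}
\end{equation}
Every subgame has a nonempty core, since the owners of a scarcest kind can be paid one each.

\begin{theorem}[The guarantee of flows]
\label{thm:flow}
There is an absolute constant $c$ such that, for all sufficiently large $d$,
\[
\frac{\ln\ln d-4\ln\ln\ln d-c}{d}\le\aF_d\le\frac{\ln\ln d+c}{d}.
\]
The upper bound holds for the glove market with $M=(d+1)^9$.
\end{theorem}

For the upper bound, suppose that one player's $d$ rivals are absent. The other groups are soon represented, so this monopolist almost always completes the only set. Her Shapley value is $1-O(\ln d/d)$. She is rarely an incumbent when the set is completed. When she is, she is indistinguishable from every other player who is so far alone in her group. This limits her expected income as an incumbent to about $\ln\ln d/d$.

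The designer would therefore like to pay her for completing the set herself. We construct rare coalitions with so many apparent monopolists that immediate entry can offer her almost nothing. Yet adding random entrants to these coalitions reproduces exactly the usual distribution of later coalitions, conditional on certain groups being represented. A flow cannot tell how a later coalition was reached. Consent at the rare coalitions thus removes almost all of her pay at the usual ones.

The lower bound separates players by the time at which they become able to create value. Those who become able late can be compensated by payments to incumbents alone, which never encourage delay. For the others we also pay entrants, and choose those payments so that deferral remains unattractive.

\section{When payments can remember the entry order}
\label{sec:memory}

A schedule can recognize that a history passed through a rare coalition and withhold payment only there. This raises the guarantee by an unbounded factor.

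\begin{theorem}[The guarantee of schedules]
\label{thm:history}
There is an absolute constant $c$ such that, for all sufficiently large $d$,
\[
\frac{\ln d-4\ln\ln d-c}{d}\le\aH_d\le\frac{\ln d+\ln\ln d+c}{d}.
\]
The lower bound is achieved by pathwise voluntary schedules. The upper bound holds for the glove market with $M=\lceil(\ln(d+1))^{d+1}\rceil$.
\end{theorem}

In the market of Theorem~\ref{thm:flow}, memory therefore improves the best guarantee by a factor of at least $(1-o(1))\ln d/\ln\ln d$. Once memory is available, strengthening Lim's condition to the pathwise condition costs nothing to first order in the worst case.

\subsection{Arbitrary attendance}

The markets above have many more than $d$ players. The next result measures the loss in terms of the number of players when every subgame must be served, as in the online literature.

\begin{theorem}[Arbitrary attendance]
\label{thm:all}
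There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$,
\[
c_1\frac{\ln n}{n}\le\inf_v\aF(v,n)\le\inf_v\aH(v,n)\le c_2\frac{\ln n}{n},
\]
where the infima range over monotone $n$-player games. The upper bound holds for a zero-one game.
\end{theorem}

In the example, each player holds a linear equation over the field with two elements. A coalition is worth one when its equations are inconsistent. Among the attendants exactly one equation is false, and its holder has, on average, a Shapley value bounded away from zero. If she enters early, however, the first contradiction typically has many equally likely sources.

\section{Conclusion}
\label{sec:conclusion}

Voluntary implementation of the Shapley value in monotone games survives limited liability, and it survives uncertain attendance. Under both, the worst-case guarantee falls to $(1+o(1))\ln\ln d/d$ for flows and $(1+o(1))\ln d/d$ for schedules.

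We have not determined the exact guarantees for small $d$, the second-order terms in Theorems~\ref{thm:flow} and~\ref{thm:history}, or the constants in Theorem~\ref{thm:all}. Our positive results use a minimax argument and do not give rules computable in time polynomial in $n$. Our impossibility results use budget balance at every entry and do not cover a designer who can retain surplus.

\appendix
\section{Proofs and calculations}

\subsection{Simple games and proof of Proposition \ref{prop:bench}}

A \emph{simple game} is a monotone zero-one game. Its coalitions \emph{win} or \emph{lose}. A member $a$ of a winning coalition $T$ is \emph{critical} if $T-a$ loses. An outsider $i$ is \emph{decisive} at a losing coalition $S$ if $S+i$ wins.

Let $X_t$ be the set of the first $t$ entrants and $\tau$ the first time it wins. The entrant $\pi$ at time $\tau$ is the \emph{pivot}, and the members of $X_{\tau-1}$ are the \emph{incumbents}. A decisive player remains decisive until time $\tau$. Let $\sigma<\tau$ be the time at which the pivot became decisive. A nonnegative budget-balanced schedule pays one unit at time $\tau$ and nothing otherwise. We use two facts repeatedly.

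\medskip\noindent\textbf{Fact 1.}
Fix the order of the attendants other than $i$, with prefixes $Y_0\subset Y_1\subset\cdots$. Let $\xi$ be the first index at which $Y_\xi+i$ wins. Suppose $i$ enters just after $Y_\ell$. If $\ell<\xi$, she is an incumbent on the transition $Y_{\xi-1}+i\to Y_\xi+i$, whatever $\ell$ is. If $\ell\ge\xi$, she is the pivot when $Y_\ell$ loses and enters after time $\tau$ otherwise.

Consequently, nonnegative payments to incumbents that depend only on the winning transition are pathwise voluntary. So are arbitrary nonnegative payments to the first entrant.

\medskip\noindent\textbf{Fact 2.}
Suppose $i\in W$ is decisive at the current coalition $S\subseteq W$, and let $r=|W\setminus S|$. The probability that she is the pivot after exactly $\ell$ further entries is nonincreasing in $\ell\in\{0,\ldots,r-1\}$. Indeed, it is $1/r$ times the probability that $S$ still loses after $\ell$ random members of $W\setminus(S+i)$ are added.

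\medskip
Given weights $\lambda_{iW}\ge0$, indexed by winning $W\in\cW_d$ and $i\in W$, define the \emph{score} of a schedule to be $\sum\lambda_{iW}U_i^W(\varnothing)$. Put $B:=\sum\lambda_{iW}\phi_i(W)$.

\begin{lemma}[Reduction]
\label{lem:reduction}
Suppose that for every simple game on $N$ with $v(N)=1$ and all weights, some $d$-admissible flow has score at least $\alpha B$. Then every monotone game on $N$ has a $d$-admissible flow that guarantees $\alpha$. The same holds with pathwise voluntary $d$-admissible schedules in place of flows.
\end{lemma}

\begin{proof}
Either class is a compact convex set, and the score is bilinear in the payments and the weights. The minimax theorem gives one member with $U_i^W(\varnothing)\ge\alpha\phi_i(W)$ for all $i$ and winning $W$. In losing $W$ both sides vanish. A monotone game is a nonnegative combination of the simple games $\one\{v\ge z\}$, where $z$ ranges over its positive values. Take the same combination of their payment rules.
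\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Pay the changes in the accounts $\phi_i(S)$, with account zero for $i\notin S$. Every path through $W$ pays $i$ exactly $\phi_i(W)$, which proves part 1. In a convex game, $\phi_i(S)\le\phi_i(T)$ for $i\in S\subseteq T$ \citep{Sprumont1990}, and monotonicity gives $\phi_i(S)\ge0$. This flow is then nonnegative. In a submodular game, marginal-contribution payments are pathwise voluntary. This proves part 2.

For part 3, consider a simple game and rank the players by $\lambda_{iN}$. Pay the highest-ranked member of $X_\tau$. By Fact 1, entering earlier can only remove her competitors, so the flow is pathwise voluntary. Its score is at least $\E\lambda_{\pi N}=B$. Apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{A bound on a monopolist's payoff}

For the upper bounds, generate the entry order from independent uniform times $t_j\in[0,1]$. The schedule does not observe these times.

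Consider a random pair $(W,i)$ with $i\in W\in\cW_d$, such that $v$ is simple on $W$ and $v(W-i)=0$. Whenever $W$ wins, $i$ is critical in $X_\tau$. We call the pair \emph{concealed} if, for every history $h$ ending at a first winning coalition $T$, the probability
\[
\P(\text{the order begins with }h,\ i=a)
\]
has the same value $q(h)$ for all critical $a\in T$. Define
\[
\eta:=\P(i\text{ is the pivot and }X_\tau\text{ has another critical player}).
\]

\begin{lemma}
\label{lem:monopolist}
For a concealed pair and a $d$-admissible schedule, the expected payment that $i$ receives as an incumbent is at most $\eta$. Moreover, for $0<t<1$,
\begin{equation}
t\,\E U_i^W(\varnothing)\le\eta+\P(\pi=i,\ t_i\le t).
\label{eq:monopolist}
\end{equation}
\end{lemma}

\begin{proof}
The pivot is always critical. Hence a history $h$ contributes to $i$'s income as an incumbent only if it has at least two critical players. By nonnegativity and budget balance, it then contributes at most $q(h)$. This is also the probability that $h$ occurs with $i$ as its pivot. Summing over $h$ gives $\eta$.

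Now fix $(W,i)$, and let $h(t)$ list the other players who arrive by time $t$. Conditional on $t_i>t$, player $i$ expects $\E U_i^W(h(t))$. The length of $h(t)$ is independent of the order of the others. Iterating \eqref{eq:super} therefore bounds this expectation by $U_i^W(\varnothing)$. It follows that at least $t\,U_i^W(\varnothing)$ of her expected income is earned on the event $t_i\le t$. On that event she is paid either as an incumbent or as the pivot, and a pivot receives at most one. Average over $(W,i)$.
\end{proof}

\paragraph{Glove-market calculations.}
Put $D=d+1$. In \eqref{eq:glove}, choose $i$ uniformly and let $W_i$ omit the other $d$ members of her group. These sets all have the same size. A first winning coalition lies in $W_a$ exactly when $a$ is its only member from her group, that is, when $a$ is critical. Thus $(W_i,i)$ is concealed.

Write $y=1-t_i$ and $y_0=M^{-1/D}$. Given $y$, player $i$ is the pivot with probability $(1-y^D)^M$. Hence
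\begin{equation}
\phi_i(W_i)\ge\int_0^{y_0}(1-My^D)\,dy=\frac{y_0D}{D+1}.
\label{eq:phi}
\end{equation}
The substitution $u=My^D$ gives
\begin{equation}
\P(\pi=i,\ t_i\le1-y_0)=\int_{y_0}^1(1-y^D)^M\,dy
\le\frac{y_0}{D}\int_1^\infty e^{-u}u^{1/D-1}\,du\le\frac{y_0}D.
\label{eq:tail}
\end{equation}
Another critical player exists only if some other group has exactly one member present. Therefore
\[
\eta\le\int_0^1\min\{(1-y^D)^M,\ MD(1-y)y^{D-1}\}\,dy.
\]
Fix $C\ge1$ and split the integral at $y_0C^{-1/D}$ and $y_0$. The top part is bounded in \eqref{eq:tail}. The middle interval has length at most $y_0\ln C/D$. The bottom part is at most $\int_0^{1/C}(1-y)\,du$, where $1-y\le\min\{1,\ln(M/u)/D\}$. Thus
\begin{equation}
\eta\le\frac{y_0(1+\ln C)}D+\frac1C\min\left\{1,\frac{1+\ln(MC)}D\right\}.
\label{eq:eta}
\end{equation}

\subsection{Proof of the upper bound in Theorem \ref{thm:flow}}

The rare coalitions come from the following identity.

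\begin{lemma}[Odd subsets]
\label{lem:odd}
Let $G$ be a nonempty finite set and $0<p<1/2$. Include each element independently with probability $p$, conditional on obtaining a subset of odd size. Then add each missing element independently with probability $p/(1-p)$. The result has the law of independent inclusion with probability $2p$, conditional on being nonempty.
\end{lemma}

\begin{proof}
The probability of starting at an odd set $S$ and ending at $R\supseteq S$ is proportional to
\[
p^{|S|}(1-p)^{|G\setminus S|}\Bigl(\frac p{1-p}\Bigr)^{|R\setminus S|}\Bigl(\frac{1-2p}{1-p}\Bigr)^{|G\setminus R|}
=p^{|R|}(1-2p)^{|G\setminus R|}.
\]
A nonempty $R$ has $2^{|R|-1}$ odd subsets, and the empty set has none.
\end{proof}

Take $M=D^9$ and a $d$-admissible flow that guarantees $\alpha$. Averaging it over the automorphisms of the game preserves both properties, so assume that it is invariant. Fix $i\in G_0$, work in $W_i$, and write $U=U_i^{W_i}$. Note that $0\le U\le1$. By Lemma~\ref{lem:monopolist} and \eqref{eq:eta} with $C=\ln M$, her expected income as an incumbent is at most $(\ln\ln M+3)/D$. We show that her expected income as the pivot is at most $3/D$.

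\paragraph{Coalitions with many apparent monopolists.}
For $S\subseteq W_i-i$, suppose that $e$ of the groups $G_1,\ldots,G_M$ have no member in $S$ and that $k$ have exactly one. We claim that
\begin{equation}
U(S)\le\one\{e=0\}+\frac{De}{k+1}.
\label{eq:rare}
\end{equation}
Let $e\ge1$ and suppose that $i$ enters at $S$. Give the remaining attendants fresh uniform times, and let $1-y$ be the time at which the last empty group is first represented. Then $y$ is a minimum of $e$ variables with density $Dy^d$, so its density is at most $eDy^d$.

Given $y$, the number $k'$ of the $k$ groups that still have a single member is binomial with parameters $k$ and $y^d$. Any two incumbents who are alone in their groups are exchanged by an automorphism that fixes the transition. They are paid equally, so $i$ receives at most $1/(k'+1)$. A binomial variable with parameters $k$ and $\varrho$ satisfies $\E[1/(k'+1)]\le1/((k+1)\varrho)$. Integrating over $y$ bounds the value of immediate entry by $De/(k+1)$. Now \eqref{eq:consent} gives \eqref{eq:rare}.

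\paragraph{From rare coalitions to usual ones.}
Let $Y(t)$ be the set of other attendants who arrive by time $t$. Let $\zeta$ be the first time at which $Y(t)$ meets all of $G_1,\ldots,G_M$. Put $J=\lceil10\ln D\rceil$. We claim that, for large $D$,
\begin{equation}
\E[U(Y(t));\ \zeta\le t]\le3/D^2\qquad(1/D\le t\le J/D).
\label{eq:usual}
\end{equation}
Set $p=t/2$ and draw $S$ independently across groups. In $M_1=D^6$ of the groups, include each member independently with probability $p$. In the other $M_2=D^9-D^6$, do the same conditional on an odd count.

Now add each outsider in $W_i-i$ independently with probability $p/(1-p)$, and call the result $S'$. By Lemma~\ref{lem:odd}, $S'$ has the law of $Y(t)$ conditional on meeting those $M_2$ groups. This conditioning event contains $\{\zeta\le t\}$. Using $U\ge0$ and then iterating \eqref{eq:super}, we get
\[
\E[U(Y(t));\ \zeta\le t]\le\E U(S')\le\E U(S).
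\]
Let $x=(1-p)^D$. Since $Dp\le5\ln D+1/2$, we have $x\ge D^{-5}/2$ for large $D$. The number $e$ of empty groups is binomial with parameters $M_1$ and $x$. Independently, each of the other $M_2$ groups has exactly one member with probability at least $Dpx$. Thus \eqref{eq:rare} yields
\[
\E U(S)\le\exp(-M_1x)+\frac{DM_1x}{M_2Dpx}\le\exp(-D/2)+\frac{2DM_1}{M_2}\le\frac3{D^2}.
\]

\paragraph{Summing over entry times.}
Player $i$ is the pivot when $\zeta<t_i$. At least one of three events then occurs.
\begin{itemize}
\item We have $\zeta>J/D$. This has probability at most $M\exp(-J)\le1/D$.
\item The times $\zeta$ and $t_i$ lie in the same interval $((j-1)/D,j/D]$. This has probability $1/D$.
\item We have $\zeta\le j/D<t_i$ for some $1\le j\le J$. By \eqref{eq:usual}, her expected income on this event is at most $3J/D^2\le1/D$.
\end{itemize}
Hence $U(\varnothing)\le(\ln\ln M+6)/D$. By \eqref{eq:phi}, $\phi_i(W_i)=1-O(\ln D/D)$. Therefore $\alpha\le(\ln\ln d+O(1))/d$. \qed

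\subsection{Proof of the upper bound in Theorem \ref{thm:history}}

For $M=\lceil(\ln D)^D\rceil$, we have $1/(2\ln D)\le y_0\le1/\ln D$. Use \eqref{eq:eta} with $C=D/y_0$ and \eqref{eq:monopolist} with $t=1-y_0$. Together with \eqref{eq:phi} and \eqref{eq:tail}, these show that any guarantee satisfies
\[
\alpha\le\frac{(D+1)(3+\ln C)}{D^2(1-y_0)}=\frac{\ln d+\ln\ln d+O(1)}d .
\]
This is the required bound. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:all}}

Let $m=\lfloor n/2\rfloor$ and $\kappa=\lfloor m/2\rfloor$, and take vectors $g_1,\ldots,g_m\in\mathbb F_2^\kappa$. For $x\le m$ and $b\in\mathbb F_2$, player $(x,b)$ holds the equation $\langle g_x,u\rangle=b$. A coalition wins if its equations have no common solution $u$. If $n$ is odd, add a null player, who will be absent below.

Choose $u$ and $x$ uniformly and set
\[
W=\{(z,\langle g_z,u\rangle+\one\{z=x\}):z\le m\}.
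\]
Let $i$ be the member with index $x$. A subset of $W$ wins exactly when it contains $i$ and its other vectors have $g_x$ in their span.

This pair is concealed. Let $a$ be critical in a first winning coalition $T$ that occurs with positive probability. The choices $(u,x)$ with $T\subseteq W$ and $i=a$ correspond to the solutions $u$ of the equations in $T-a$. The vector of $a$ lies in the span of the others, since otherwise $T$ would be consistent. The number of solutions is thus $2^{\kappa-\operatorname{rank}T}$, whichever $a$ is chosen.

Now draw the vectors independently and uniformly. Let $\xi$ be the number of other attendants who must enter before their span contains $g_x$. For $s\le m-1$, the span of $s$ vectors has at most $2^s$ elements. It is a proper subspace with probability at most $2^{\kappa-s}$, by a union bound over hyperplanes. Therefore
\[
\P(\xi\le s)\le2^{s-\kappa},\qquad\P(\xi>s)\le2^{\kappa-s},\qquad\P(\xi=s)\le2^{1-|s-\kappa|}.
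\]
Suppose $i$ has $s$ predecessors. By symmetry among them, the probability that she is the pivot and a specified predecessor is critical equals $\P(\xi=s)$. Averaged over the vectors,
\[
\eta\le\frac1m\sum_s\min\{1,m2^{1-|s-\kappa|}\}=O(\ln m/m).
\]
The number of others arriving by time $1/4$ is binomial, so the first bound on $\xi$ gives $\P(\pi=i,\ t_i\le1/4)\le(5/4)^m2^{-\kappa}$. This is exponentially small. Finally, $\P(\xi\le\kappa+1)\ge1/2$ gives $\E\phi_i(W)\ge(m-\kappa-1)/(2m)\ge1/5$ for large $m$.

If each of these finitely many games has a schedule that guarantees $\alpha$, then averaging \eqref{eq:monopolist} with $t=1/4$ gives $\alpha=O(\ln n/n)$. \qed

\subsection{What can be delivered through incumbents}

We turn to the lower bounds. Fix $d\ge1$, a simple game with $v(N)=1$, and weights as in Lemma~\ref{lem:reduction}. Unless an attendance set is named, probabilities now refer to a uniform order of all of $N$. Time is discrete, and $\E_t$ conditions on the first $t$ entrants.

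With $(n)_t=n(n-1)\cdots(n-t+1)$, define
\[
Z_W(S):=\begin{cases}(n)_{|S|}/(|W|)_{|S|},&S\subseteq W,\\0,&\text{otherwise},\end{cases}
\qquad w_i(S):=\sum_W\lambda_{iW}Z_W(S).
\]
Here $Z_W$ is the likelihood ratio of a history under attendance $W$. A schedule that pays $z_i$ to player $i$ at time $\tau$ therefore has score $\E\sum_iz_iw_i(X_\tau)$. In particular,
\[
B=\E w_\pi(X_\tau).
\]
If $S+j\subseteq W$ and $m=n-|S|$, then $Z_W(S+j)=Z_W(S)\,m/|W\setminus S|$, where $m-d\le|W\setminus S|\le m$. Hence
\begin{equation}
(1-d/m)\,w_a(S+j)\le w_a(S),\qquad w_i(S)\le w_i(S+i).
\label{eq:growth}
\end{equation}
The second inequality holds because $w_i$ involves only sets containing $i$. Since a losing coalition cannot exhaust a winning $W$, each $w_a(X_t)$ is a martingale up to time $\tau$.

Let $Q_t=\max_{a\in X_t}w_a(X_t)$ for $t<\tau$, and let $Q_\tau=\max_{a\in X_{\tau-1}}w_a(X_\tau)$. An empty maximum is zero. A maximizer at time $t<\tau$ is still eligible at time $t+1$, so $Q$ is a submartingale up to time $\tau$. Put
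\[
V:=\E Q_\tau .
\]
The \emph{incumbent flow} pays the unit to an incumbent maximizing $w_a(X_\tau)$, with fixed tie-breaking, or to the entrant if there is no incumbent. It is pathwise voluntary by Fact 1, and its score is at least $V$.

The next lemma says that incumbents account for all pivots outside a short list.

\begin{lemma}[Short lists]
\label{lem:lists}
Let $0<\theta<1$, let $k\ge1$ be an integer, and put
\[
K=\exp\frac{d\theta}{1-\theta},\qquad\Gamma=4+\frac1\theta+\frac Kk\Bigl(3d+\frac1\theta\Bigr).
\]
Each winning $T$ has a set $A(T)$ of at most $k$ critical players such that
\[
\E[w_\pi(X_\tau);\ \pi\notin A(X_\sigma+\pi)]\le\Gamma V.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing the lists.} If $T$ has no critical player, let $A(T)$ be empty. Otherwise let $a_0$ maximize $w_a(T)$ among critical players. Put $m=n-|T|+1$ and $r_W=|W|-|T|+1$. Draw $\Omega\subseteq N\setminus T$ by choosing its size uniformly in $\{0,\ldots,m-1\}$ and then a uniform subset of that size. For critical $a$, define
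\[
g_a(\Omega):=\sum_{W:\ |\Omega|<\theta r_W}\lambda_{aW}Z_W(T\cup\Omega)\le w_a(T\cup\Omega).
\]
If $T\cup\Omega\subseteq W$ and $\ell=|\Omega|<\theta r_W$, then
\[
\frac{Z_W(T\cup\Omega)}{Z_W(T)}=\prod_{j=1}^\ell\frac{m-j}{r_W-j}\le\exp\frac{d\ell}{r_W-\ell}\le K.
\]
Also, $g_a$ vanishes unless $|\Omega|<\theta m$. Consequently
\[
\E\max_ag_a\le H:=K(\theta+1/m)\,w_{a_0}(T).
\]
Start with $A=\{a_0\}$, and add a critical player whenever doing so raises $\E\max_{a\in A}g_a$ by more than $H/k$. Fewer than $k$ additions are possible. The final set $A(T)$ satisfies
\begin{equation}
\E\bigl(g_i-\max_{a\in A(T)}g_a\bigr)^+\le H/k\qquad\text{for every critical }i.
\label{eq:cover}
\end{equation}

Let $P_t$ be the set of decisive players at time $t<\tau$. These sets increase with $t$. Split the expectation in the lemma into $B_1$, on which $|P_\sigma|\le2d$, and $B_2$, on which $|P_\sigma|>2d$.

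\medskip\emph{Step 2: few decisive players.} Suppose $i$ becomes decisive at time $t$ and $i\notin A(T)$, where $S=X_t$ and $T=S+i$. Then $A(T)\subseteq S$. The set of outsiders who precede $i$ has the law of $\Omega$, and she is the pivot exactly when $S\cup\Omega$ loses. Put
\[
b=\E_t[w_i(X_\tau);\ \pi=i],\qquad q=\E_t[Q_\tau;\ \pi=i].
\]
By Fact 2, the positions $\ell<\theta r_W$ carry at least a fraction $\theta$ of her probability of being the pivot in each $W$. Together with \eqref{eq:cover}, this gives
\[
\theta b\le\E[g_i(\Omega);\ S\cup\Omega\text{ loses}]\le q+H/k.
\]
She enters next with probability $1/m$, so $w_{a_0}(T)/m\le q$. By \eqref{eq:growth}, $w_{a_0}(T)\le Q_t+d\,w_{a_0}(T)/m$. Hence
\[
\theta b\le q+\frac Kk\bigl(\theta Q_t+(\theta d+1)q\bigr).
\]
Sum this over the unlisted players who become decisive at a time with $|P_t|\le2d$, and take expectations. The terms $q$ total at most $V$, since there is one pivot. At most $2d$ players enter the sum on any path, and $Q_t\le\E_tQ_\tau$. The terms $Q_t$ thus total at most $2dV$. Dividing by $\theta$ gives $B_1\le(\Gamma-4)V$.

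\medskip\emph{Step 3: many decisive players.} Let $t_0$ be the first time $t<\tau$ with $|P_t|>2d$. All expectations in this step are restricted to the event that such a time exists. For $t_0\le t<\tau$, put $m_t=n-t>2d$ and $\rho_t=m_t/(m_t-d)<2$. By \eqref{eq:growth}, no weight grows by more than the factor $\rho_t$ in the next step. Define
\[
R_{t_0}=Q_{t_0},\qquad R_{t+1}=\max\{\rho_tR_t,\ Q_{t+1}\}.
\]
If an unlisted player $i$ becomes decisive at time $t\ge t_0$, then with $T=X_t+i$,
\[
w_i(X_t)\le w_i(T)\le w_{a_0}(T)\le2Q_t\le2R_t.
\]
The inequality $w_i\le2R$ persists until time $\tau$, so $B_2\le2\E R_\tau$.

Let $a\in X_t$ attain $Q_t$. Then $w_a(X_{t+1})$ is at most both $\rho_tR_t$ and $Q_{t+1}$. Hence $R_{t+1}-Q_{t+1}\le\rho_tR_t-w_a(X_{t+1})$, and the martingale property gives
\[
\E_t[R_{t+1}-Q_{t+1}]-(R_t-Q_t)\le(\rho_t-1)R_t=\frac d{m_t}\rho_tR_t .
\]
This also holds if $X_t$ is empty, since both sides are then zero. The event $\tau=t+1$ has conditional probability $|P_t|/m_t>2d/m_t$. The right side is therefore at most $\frac12\E_t[R_\tau;\ \tau=t+1]$. Summing over $t$ gives $\E[R_\tau-Q_\tau]\le\frac12\E R_\tau$. Thus $\E R_\tau\le2V$ and $B_2\le4V$.
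\end{proof}

We use the lemma with $L=\ln d$ or $L=\ln\ln d$, for large $d$. Take $k=\lceil e^L/L^2\rceil$ and choose $\theta$ so that $K=e^L/L^4$. Then $1/\theta=1+d/(L-4\ln L)$ and $K/k\le L^{-2}$, so
\begin{equation}
\Gamma=\frac d{L-4\ln L}+O\Bigl(\frac d{L^2}\Bigr).
\label{eq:Gamma}
\end{equation}
The reciprocal of any quantity of this form is $(L-4\ln L+O(1))/d$.

\subsection{Proof of the lower bound in Theorem \ref{thm:history}}

Let $\alpha=1/(\Gamma+k+1)$. At time $\tau$, make the following payments.
\begin{enumerate}
\item Pay $\alpha$ to each incumbent in $A(X_\tau)$, and pay $\alpha$ to the pivot if $\pi\in A(X_\sigma+\pi)$.
\item Pay $\Gamma\alpha$ according to the incumbent flow.
\item Pay the remainder, which is nonnegative, to the first entrant.
\end{enumerate}
In the notation of Fact 1, the first item pays $i$ the amount $\alpha\one\{i\in A(Y_\xi+i)\}$ in every position for which $Y_\ell$ loses, and zero afterwards. It is thus pathwise voluntary, as are the other two items. By Lemma~\ref{lem:lists}, the score is at least
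\[
\alpha\,\E[w_\pi(X_\tau);\ \pi\in A(X_\sigma+\pi)]+\alpha\Gamma V\ge\alpha B.
\]
Take $L=\ln d$, so that $k+1=O(d/L^2)$. The bound follows from \eqref{eq:Gamma} and Lemma~\ref{lem:reduction}. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:flow} and \ref{thm:all}}

A flow cannot observe $X_\sigma$, so it cannot pay listed pivots in this way. Fix an integer $s\ge1$. We treat $\sigma\ge s$ and $\sigma<s$ separately.

\begin{lemma}[Pivots who became decisive late]
\label{lem:late}
For the lists of Lemma~\ref{lem:lists},
\[
\E[w_\pi(X_\tau);\ \pi\in A(X_\sigma+\pi),\ \sigma\ge s]\le\frac{kn}sV.
\]
\end{lemma}

\begin{proof}
Suppose $i$ becomes decisive at time $t\ge s$ when $j$ enters, and let $T=X_t+i$. Then $T-j$ loses. Her conditional contribution to $B$ is at most $w_i(X_t)\le w_i(T)$.

The probability that $X_t=T-i$ with $j$ last is $(t-1)!/(n)_t$. The probability that $X_\tau=T$ and $\pi=j$ is $t!/(n)_{t+1}$. The ratio of the first to the second is $(n-t)/t\le n/s$. On the second event $i$ is an incumbent, so $Q_\tau\ge w_i(T)$. Sum over $(T,j)$ and the at most $k$ players $i\in A(T)$ other than $j$.
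\end{proof}

Let $e_i^W$ be the probability, under attendance $W$, that $\pi=i$ and $\sigma<s$.

\begin{lemma}[Pivots who became decisive early]
\label{lem:early}
In each of the following cases, some $d$-admissible flow satisfies $U_i^W(\varnothing)\ge\gamma e_i^W$ for all $i\in W\in\cW_d$:
\begin{enumerate}
\item[(a)] $\gamma=\ln(\bar n/s)/\bar n$, where $\bar n\ge\max\{n,s\}$ is any integer;
\item[(b)] $\gamma=\ln d/(48d)$, where $d$ is sufficiently large, $n\ge2d$, and $s=\lceil n\ln d/(24d)\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide the unit equally among $X_\tau$. This is pathwise voluntary by Fact 1. Suppose $i$ becomes decisive at time $t<s$. As the pivot after $\ell$ further entries, she receives $1/(t+1+\ell)$. This payment is nonincreasing in $\ell$, and by Fact 2 so is its probability. By Chebyshev's sum inequality, she expects at least her probability of being the pivot times the mean of $1/j$ over $t+1\le j\le|W|$. That mean is at least the mean over $s\le j\le\bar n$, which is at least $\gamma$.

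(b) For large $d$ we have $s\le n\ln d/(12d)$, and hence $|W|-2s\ge n/3$ for all $W\in\cW_d$. For winning $T$ and $a\in T$, let $y_a(T)$ be the reciprocal of the number of critical players if $a$ is critical, and zero otherwise. Set $x_a(T)=0$ for $|T|>2s$. For smaller winning $T$, define by downward induction
\[
x_a(T):=y_a(T)+\frac{3\sqrt d}{n}\sum_{\ell=1}^{2s-|T|}\E x_a(T\cup\Omega_\ell),
\]
where $\Omega_\ell$ is a uniform $\ell$-subset of $N\setminus T$. The same induction shows that $\sum_{a\in T}x_a(T)\le2$, because
\[
1+\frac{3\sqrt d}n\cdot2s\cdot2\le1+\frac{\ln d}{\sqrt d}\le2.
\]
Pay $x_a(X_\tau)/2$ to each $a\in X_\tau$. Divide the remainder equally among the incumbents, or give it to the entrant if there are none. The remainder is pathwise voluntary by Fact 1, so it suffices to check consent for the payments $x/2$.

Let $T\subsetneq W$ be winning, and let $\Omega_\ell^W$ be a uniform $\ell$-subset of $W\setminus T$. For $|T|+\ell\le2s$, its likelihood ratio relative to $\Omega_\ell$ is at most $(1+3d/n)^{2s}\le\sqrt d$. If $|T|\le2s$, then also $|W\setminus T|\ge n/3$. It follows that
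\begin{equation}
\frac1{|W\setminus T|}\sum_{\ell=1}^{|W\setminus T|}\E x_a(T\cup\Omega_\ell^W)\le x_a(T).
\label{eq:topup}
\end{equation}
For $|T|>2s$ both sides vanish.

Apply Fact 1 from a losing coalition $Y_0=S$ in a winning $W$. Immediate entry pays $x_i(Y_\xi+i)/2$, and no position $\ell\le\xi$ pays more. A position $\ell>\xi$ pays at most $x_i(Y_\ell+i)/2$. Conditional on $Y_0,\ldots,Y_\xi$, inequality \eqref{eq:topup} bounds the expected mean of these later payments by $x_i(Y_\xi+i)/2$. This proves \eqref{eq:consent}.

It remains to bound the payoffs. Given $X_\tau=T$, the pivot is uniform among the critical players of $T$. Since $x\ge y$ on coalitions of size at most $2s$, player $i$ expects at least half the probability that $\pi=i$ and $\tau\le2s$. If she becomes decisive before time $s$, each of her next $s$ positions is at most $2s$. By Fact 2, that probability is therefore at least $(s/n)e_i^W$. Finally, $s/(2n)\ge\gamma$.
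\end{proof}

Let $V'$ be the score of the flow in Lemma~\ref{lem:early}. Then $\E[w_\pi(X_\tau);\ \sigma<s]=\sum\lambda_{iW}e_i^W\le V'/\gamma$. Adding the bounds in Lemmas~\ref{lem:lists} and~\ref{lem:late} gives
\[
B\le(\Gamma+kn/s)V+V'/\gamma .
\]
Mix the incumbent flow and the flow of Lemma~\ref{lem:early} in proportion to these two coefficients. By Lemma~\ref{lem:reduction}, every monotone game on $N$ satisfies
\begin{equation}
\aF(v,d)\ge\frac1{\Gamma+kn/s+1/\gamma}.
\label{eq:final}
\end{equation}

\paragraph{Theorem \ref{thm:flow}.}
Take $L=\ln\ln d$ and $s=\lceil n\ln d/(24d)\rceil$. Then $kn/s\le24kd/\ln d=O(d/L^2)$. If $n\ge2d$, use Lemma~\ref{lem:early}(b). If $n<2d$, then $s=O(\ln d)$, and we use Lemma~\ref{lem:early}(a) with $\bar n=2d$. In both cases $1/\gamma=O(d/\ln d)$. The denominator in \eqref{eq:final} thus has the form \eqref{eq:Gamma}, uniformly in $n$, which proves the bound.

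\paragraph{Theorem \ref{thm:all}.}
Take $d=n$, $k=\lceil n^{1/4}\rceil$, and $s=\lceil\sqrt n\rceil$, and choose $\theta$ so that $K=n^{1/8}$. Use Lemma~\ref{lem:early}(a) with $\bar n=n$. Each of the three terms in the denominator of \eqref{eq:final} is then $O(n/\ln n)$. \qed

\end{document}
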